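# Convex Approximations of Ambiguous Chance Constraints within a Factor 1+ε of CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs with chance constraints that are affine in independent bounded perturbations, where the tuple of distributions of the perturbations is only known to lie in a convex compact set. Nemirovski and Shapiro proved that the Bernstein approximation of such a program is convex and conservative. It can be arbitrarily more conservative than the worst-case Conditional Value at Risk (CVaR) approximation, which is the tightest in their family but is hard to compute. Under their structural assumptions, and with the same allocation of risk among the constraints, we construct for every $\varepsilon\in(0,1)$ an explicit convex conservative approximation with two properties. It accepts every solution accepted by the Bernstein approximation. It also accepts every solution accepted by the worst-case CVaR approximation after the fluctuations of the perturbations are multiplied by $1+\varepsilon$. For fixed $\varepsilon$ and risks at most $1/2$, the number of constraints is polynomial in the dimensions and in the logarithms of the inverse risks. The constraints are computable in polynomial time when the supports are finite and the ambiguity set is a polytope. The degree of the polynomial is $\varepsilon^{-O(1)}$, and under the Exponential Time Hypothesis it cannot be $o(1/\varepsilon)$.

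**Key words:** ambiguous chance constraints, convex programming, Bernstein approximation, Conditional Value at Risk, sums of independent random variables, approximation schemes.

## 1 Introduction

This paper concerns the ambiguous chance constrained problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \inf_{Q\in\mathcal M}\operatorname{Prob}_Q\Big\{f_{i0}(x)+\sum_{j=1}^d\xi_jf_{ij}(x)\le0,\ i=1,\dots,m\Big\}\ge1-\alpha. \tag{1.1}$$

The perturbations $\xi_1,\dots,\xi_d$ are independent, $Q=(Q_1,\dots,Q_d)$ is the tuple of their distributions, and $\mathcal M$ is a convex compact set of tuples. This set may couple the marginals, for instance through a common budget on moments or through the requirement $Q_1=\dots=Q_d$.

Problem (1.1) is usually nonconvex, so one looks for a *convex conservative approximation*: a convex program all of whose feasible solutions are feasible for (1.1). Building on Pintér [17], Nemirovski and Shapiro [16, Theorem 6.1] obtained one by allocating risks $\alpha_i$ to the rows and bounding the worst-case moment generating function of each row. This *Bernstein approximation* is tractable because the logarithmic moment generating function is convex in the coefficients and concave in $Q$.

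They also showed that the tightest approximation obtainable from a convex generating function is given by the Conditional Value at Risk, whose use for this purpose is due to Rockafellar and Uryasev [19]. They left open how to compute it efficiently. Ambiguity makes this question harder, since the CVaR of a sum is not concave in $Q$.

Later work treats parts of the question. The bridged Bernstein–CVaR approximation [4, Chapter 4], [15] uses exponential polynomials as generating functions; we know of no bound on its loss relative to CVaR that is uniform over the distributions. When supports, means and mean absolute deviations are given, Postek et al. [18] work with an explicit worst-case distribution, which has $3^d$ atoms, and derive tractable approximations from exponential moments. For a single known product distribution and fixed coefficients, Li and Shi [13] approximate tail probabilities to any relative accuracy. For Wasserstein sets of product measures, Chaouach, Oomen and Boskos [5] give reformulations whose size may be exponential in $d$, and Kharitenko et al. [11] give a hierarchy of relaxations that is tight in the limit for concave losses. In probability theory, moments and tails of independent sums are known up to absolute constants [8, 12].

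We show that the gap between the Bernstein and CVaR approximations can be closed up to a factor $1+\varepsilon$ in the noise level, for every ambiguity set allowed in [16, Theorem 6.1]. The Bernstein bound is a single function that is convex in the coefficients and concave in $Q$. We prove that the maximum of polynomially many such functions reproduces CVaR, with an error of at most $\varepsilon$ times the distance from CVaR to the mean (Theorem 3.1). No symmetry, lower bound on variances, or product structure of $\mathcal M$ is needed. The resulting approximation of (1.1) is given in Theorem 4.1. To our knowledge, no convex approximation of polynomial size with this guarantee was known.

The result has four limitations.

- Its benchmark is CVaR. A comparison with the chance constraint itself needs a further assumption (Corollary 4.1).
- As in [16], the risks $\alpha_i$ are fixed in advance.
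- We prove polynomial running time for finite supports and polyhedral $\mathcal M$. This asks for more than computability of the worst-case moment generating function.
- The constants are very large, and we make no claim of practical efficiency.

Several devices in the proofs are borrowed. Enumerating a few heavy variables and describing the others by aggregated masses follows Li and Yuan [14], whose schemes have additive error in probability. Separating large summands by hashing is in the spirit of color-coding [3]. The stopping arguments go back to Hoffmann-Jørgensen [9], and our stopped change of measure resembles the sequential rounding of Alaei [2]. The entropy form of the Bernstein bound is well known [1, 4].

Section 2 contains the assumptions and elementary estimates. Section 3 constructs the approximation of CVaR, and section 4 applies it to (1.1). Section 5 bounds the dependence on $\varepsilon$ from below. One technical proposition is proved in the Appendix.

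## 2 Bernstein and CVaR approximations

### 2.1 Assumptions and notation

We use the assumptions of [16, section 6].

**B1.** The sets $\Xi_j\subset\mathbb R$ are compact, and $\mathcal M$ is a nonempty, convex, weakly closed set of tuples of probability measures $Q_j$ on $\Xi_j$. Under $Q$, the vector $\xi$ has distribution $Q_1\times\dots\times Q_d$.

**B2.** The set $\mathcal X$ and the functions $f,f_{ij}$ are convex. For each $j\ge1$, either all $f_{ij}$ are affine, or $\xi_j\ge0$ almost surely under every $Q\in\mathcal M$.

For a bounded random variable $Z$ and $\beta\in(0,1]$, we write $C_\beta(Z)$ for $\mathrm{CVaR}_{1-\beta}(Z)$:

$$C_\beta(Z)=\min_t\big\{t+\beta^{-1}\mathbb E(Z-t)_+\big\}=\max\big\{\mathbb E\varphi Z:\ 0\le\varphi\le1/\beta,\ \mathbb E\varphi=1\big\}. \tag{2.1}$$

The maximum is attained by a nondecreasing function of $Z$. The functional $C_\beta$ is sublinear, and $C_\beta(Z)\le0$ implies $\operatorname{Prob}\{Z>0\}\le\beta$. By Jensen's inequality,

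$$C_\beta(Z)\le\theta^{-1}\big(\log\mathbb Ee^{\theta Z}+\log(1/\beta)\big),\qquad\theta>0. \tag{2.2}$$

Let $\bar Q$ be the mean of $\xi$ under $Q$. For $z\in\mathbb R^d$ and $\rho\ge1$, define

$$D_\alpha(z,Q)=C_\alpha\big(z^T(\xi-\bar Q)\big),\qquad \Phi^\rho_\alpha(z)=\sup_{Q\in\mathcal M}\big\{z^T\bar Q+\rho D_\alpha(z,Q)\big\},$$

$$\mathrm{Ber}_\alpha(z)=\inf_{t>0}\Big\{t\max_{Q\in\mathcal M}\sum_j\log\mathbb E_{Q_j}e^{z_j\xi_j/t}+t\log(1/\alpha)\Big\}.$$

Fix $\alpha_i>0$ with $\sum_i\alpha_i\le\alpha<1$, and put $z^i[x]=(f_{i1}(x),\dots,f_{id}(x))$. The Bernstein approximation of (1.1) has the constraints

$$f_{i0}(x)+\mathrm{Ber}_{\alpha_i}(z^i[x])\le0,\qquad i=1,\dots,m. \tag{2.3}$$

The worst-case CVaR approximation *at noise level* $\rho$ has the constraints

$$f_{i0}(x)+\Phi^\rho_{\alpha_i}(z^i[x])\le0,\qquad i=1,\dots,m. \tag{2.4}$$

For $\rho=1$, (2.4) implies the constraint of (1.1). By (2.2), $\Phi^1_\alpha\le\mathrm{Ber}_\alpha$.

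**Example.** Let $d=1$, $z=1$, and let $\xi$ be Bernoulli with small mean $p<\alpha$. Then $D_\alpha=p/\alpha-p$. Put $r=\log(1/\alpha)/\log(1/p)$. The Bernoulli law with mean $r$ has relative entropy at most $r\log(1/p)=\log(1/\alpha)$ with respect to that of $\xi$. The Gibbs variational inequality therefore gives $\mathrm{Ber}_\alpha(1)\ge r$. As $p\to0$, we have $(r-p)/D_\alpha\to\infty$. Thus no noise level $\rho$, even one depending on $\alpha$, makes (2.4) imply (2.3) for all distributions.

### 2.2 Elementary estimates

In this subsection, $\omega_1,\dots,\omega_d$ are independent, $X_j$ is a bounded function of $\omega_j$ with mean zero, and $S=\sum_jX_j$. Partial sums are denoted by $S_l$, and $\mathbb E[Z;F]$ means $\mathbb E[Z\mathbb 1_F]$.

We write $Y\preceq Z$ if $\mathbb Eg(Y)\le\mathbb Eg(Z)$ for all convex $g$. This order is preserved by independent sums, $C_\beta$ is monotone with respect to it, and every subsum of $S$ is $\preceq S$.

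**Lemma 2.1** *Let $0<\beta<1$, $C=C_\beta(S)$ and $\vartheta=\min\{1,(1-\beta)/\beta\}$. Then:*

*(a) every minimizer $t$ in (2.1) satisfies $|t|\le C/\vartheta$, and $\mathbb E|S|\le2C/\vartheta$;*

*(b) $\mathbb E\varphi S\le C(1+|\mathbb E\varphi-1|/\vartheta)$ whenever $0\le\varphi\le1/\beta$;*

*(c) $\mathbb E(S-C)_+\le2\beta C$ if $\beta\le1/2$.*

**Proof.** We have $C\ge t$ and $C\ge t-t/\beta$, which bounds $|t|$. The density $1+\vartheta(\mathbb 1\{S>0\}-P(S>0))$ shows that $C\ge\vartheta\,\mathbb E|S|/2$. For (b), write $\mathbb E\varphi S=t\,\mathbb E\varphi+\mathbb E\varphi(S-t)\le t\,\mathbb E\varphi+C-t$. For (c), use $\mathbb E(S-C)_+\le\mathbb E(S-t)_+=\beta(C-t)$. ∎

The next lemma is a form of a classical lower bound on $\mathbb E|S|$, cf. [10].

**Lemma 2.2** *If $e_j$ are functions of $\omega_j$ with $|e_j|\le c$ and $\sum_j\mathbb Ee_j^2\le c^2$, then $\sum_j|\mathbb EX_je_j|\le6c\,\mathbb E|S|$.*

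**Proof.** We may take $c=1$. Let $g_j=\pm(e_j-\mathbb Ee_j)$, with signs chosen so that $\mathbb EX_jg_j\ge0$. Let $T$ be the first $l$ with $|g_1+\dots+g_l|>2$. Kolmogorov's inequality gives $P(T\le d)\le1/4$. The variable $G=\sum_j\mathbb 1\{T\ge j\}g_j$ satisfies $|G|\le4$. By independence,

$$4\,\mathbb E|S|\ge\mathbb EGS=\sum_jP(T\ge j)\,\mathbb EX_jg_j\ge\tfrac34\sum_j|\mathbb EX_je_j|.\qquad∎$$

**Lemma 2.3** *Let $\alpha\le1/2$. Let $F_j$ be events determined by $\omega_j$, with $p_*=\sum_jP(F_j)\le1/2$. Put $\theta_j=\mathbb E[X_j;F_j]$ and $F=\bigcup_jF_j$. Then*

$$\sum_j(\theta_j)_+\le2(p_*+2\alpha)C_\alpha(S),\qquad \mathbb E[S;F]\ge\sum_j\theta_j-p_*\sum_j(\theta_j)_+.$$

**Proof.** We have $\mathbb E[S;F]=-\mathbb E[S;F^c]=\sum_j\theta_j\prod_{i\ne j}(1-P(F_i))$, and each product lies in $[1-p_*,1]$. This proves the second inequality. For the first, replace $F_j$ by the empty set whenever $\theta_j\le0$. The same identity and Lemma 2.1(c) then give $\frac12\sum_j(\theta_j)_+\le\mathbb E[S;F]\le(p_*+2\alpha)C_\alpha(S)$. ∎

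**Lemma 2.4** *Let $\mathbb EX=0$ and $P(|X|>\delta)\le1/2$. Put $\mu=\mathbb E[X\mid|X|\le\delta]$, and let $Y$ have the law of $X-\mu$ given $|X|\le\delta$. Then $Y\preceq4X$.*

**Proof.** Both variables have mean zero, and the hypothesis is invariant under $X\to-X$. It therefore suffices to prove $\mathbb E(Y-4y)_+\le4\,\mathbb E(X-y)_+$ for $y\ge0$. For $y\ge\delta/2$ the left side vanishes. For $y<\delta/2$ it is at most $2\,\mathbb E[(X-y)_+;|X|\le\delta]+(-\mu)_+$, and

$$(-\mu)_+\le2\,\mathbb E[X;X>\delta]\le4\,\mathbb E[(X-y)_+;X>\delta].\qquad∎$$

## 3 Approximating CVaR by patterns

By (2.1), $D_\alpha(z,Q)$ is the largest value of $z^Tv$, where $v$ is the shift of the mean of $\xi$ caused by a density bounded by $1/\alpha$. The set of such pairs $(Q,v)$ is not convex. We replace it by a union of polynomially many convex sets. In each of them, the probabilities of the large summands are prescribed, and the small summands are described by a divergence constraint.

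Until Theorem 3.1, we assume that $\alpha\le1/2$ and that $1/\varepsilon$ is a sufficiently large integer. All constants in $O(\cdot)$ are absolute.

### 3.1 Small summands

Let $0<\beta\le1-\varepsilon$ and $\kappa=\log(1/\beta)$. Put $c_\beta=C_\beta(N)$, where $N$ is standard normal. Define a convex function $\chi_\beta$ by

$$\begin{aligned}
\chi_\beta\big((1-\varepsilon)(r-1)\big)&=\frac{r\log r-r+1}{(1-\varepsilon)\kappa},& &0\le r\le e^{\varepsilon^3\kappa/8},& &\text{if }\kappa\ge16\varepsilon^{-3},\\
\chi_\beta\big((1-\varepsilon)c_\beta g\big)&=g^2,& &|g|\le\varepsilon^{24},& &\text{if }\kappa<16\varepsilon^{-3},
\end{aligned}$$

and by $\chi_\beta=+\infty$ elsewhere. In the setting of section 2.2, call functions $e_j(\omega_j)$ *$\beta$-admissible* if $\mathbb Ee_j=0$ for all $j$ and $\sum_j\mathbb E\chi_\beta(e_j)\le1$.

**Proposition 3.1** *(a) All $\beta$-admissible functions satisfy $\sum_j\mathbb EX_je_j\le C_\beta(S)$.*

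*(b) If $|X_j|\le\delta_0$ for all $j$, then some $\beta$-admissible functions satisfy*

$$\sum_j\mathbb EX_je_j\ge(1-2\varepsilon)C_\beta(S)-\varepsilon^{-28}\delta_0.$$

The proof is in the Appendix. Part (a) does not require the $X_j$ to be small, which allows the construction below to be independent of $z$.

For a convex $\chi\ge0$ with $\chi(0)=0$, a measure $\mu$ and a signed measure $\nu$, put $I_\chi(\nu|\mu)=\int\chi(d\nu/d\mu)\,d\mu$, with value $+\infty$ unless $\nu\ll\mu$. This is the integral of a perspective function. Hence it is convex and positively homogeneous in $(\nu,\mu)$, and nonincreasing in $\mu$. We write $[\nu]=\nu(\mathbb R)$ for the total mass. We also use the function $\chi_*(u)=(u/4\varepsilon)^2$ for $|u|\le4\varepsilon$, extended by $+\infty$.

### 3.2 Construction

**Parameters.** The following numbers depend only on $\varepsilon$:

$$\delta=\varepsilon^{29},\quad\Gamma=900/\delta^2,\quad B_1=24/\varepsilon,\quad B_2=2B_1+1,\quad B_3=12B_2/\varepsilon,\quad k=\Gamma B_2/\varepsilon.$$

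Let $K$ be the least power of two with $K\ge7k^4/\varepsilon^2$, and put

$$A=2K(B_1+B_3)/\varepsilon,\qquad\Theta=(A+1)^{2K},\qquad\zeta=\Theta^{-4}.$$

Both $K$ and $A$ are $\varepsilon^{-O(1)}$.

Identify the indices $1,\dots,d$ with distinct vectors of $\mathbb F_2^{\lceil\log_2d\rceil}$. A *hash function* is a linear map from this space to $\mathbb F_2^{\log_2K}$. There are at most $(2d)^{\log_2K}$ of them. A uniformly chosen one takes the same value at two given distinct indices with probability $1/K$.

**Patterns.** A pattern $\pi$ consists of the following data.

1. A set $H$ of at most $K$ *heavy* indices, and a hash function $h$. The other indices are *light*. The *heavy blocks* are the singletons in $H$. The *light blocks* are the $K$ fibers of $h$ on the light indices, some possibly empty. A *type* $\tau$ assigns to each block $b$ a label $\tau_b\in\{0,\dots,A\}$, nonzero if $b$ is heavy. There are at most $\Theta$ types. Let $I_\tau$ be the union of the blocks with $\tau_b=0$.
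2. A *mass* $q_{b,a}$ for each block $b$ and each label $a$ allowed for it. Each mass is zero or a power of $1-\zeta$ lying in $[\alpha\zeta,1]$.
3. A *weight* $w_\tau\ge0$ for each type. Each weight is a multiple of $\zeta$.

Put

$$W=\sum_\tau w_\tau,\qquad w_{b,a}=\sum_{\tau:\,\tau_b=a}w_\tau,\qquad q_\tau=\prod_{b:\,\tau_b\ne0}q_{b,\tau_b}\prod_{b\text{ light}}q_{b,0}.$$

The data of a pattern must satisfy

$$1-7\varepsilon\le W\le1,\quad\sum_{b\text{ light}}(1-q_{b,0})^2\le\varepsilon^2,\quad\sum_{b\text{ light}}(W-w_{b,0})^2\le\varepsilon^2,\quad\alpha w_\tau\le(1-\varepsilon)q_\tau\ \ \forall\tau. \tag{3.1}$$

For $w_\tau>0$, put $\beta_\tau=\alpha w_\tau/q_\tau\in(0,1-\varepsilon]$. The number of patterns is at most

$$(d+1)^K(2d)^{\log_2K}\Big(2+\zeta^{-1}\log\frac1{\alpha\zeta}\Big)^{2K(A+1)}(1+\zeta^{-1})^\Theta. \tag{3.2}$$

**The convex set of a pattern.** Let $Q$ be any tuple of probability measures on the sets $\Xi_j$. Consider nonnegative measures $Q_{j,a}$ for $a\in\{0,\dots,A,*\}$, signed measures $\eta_j$, and signed measures $\nu_j^\tau$ that vanish unless $w_\tau>0$ and $j\in I_\tau$. We impose

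$$\sum_aQ_{j,a}\le Q_j,\qquad Q_{j,0}=0\ \ (j\in H),\qquad\sum_j[Q_{j,*}]\le\varepsilon\alpha, \tag{3.3}$$

$$\sum_{j\in b}[Q_{j,a}]=q_{b,a}\ \ (1\le a\le A),\qquad\sum_{j\in b}(1-[Q_{j,0}])\le1-q_{b,0}\ \ (b\text{ light}), \tag{3.4}$$

$$[\nu_j^\tau]=0,\qquad\sum_{j\in I_\tau}I_{\chi_{\beta_\tau}}(\nu_j^\tau|Q_{j,0})\le1\ \ (w_\tau>0),\qquad\sum_jI_{\chi_*}(\eta_j|Q_j)\le1. \tag{3.5}$$

For $j\in b$, with the convention $0/0=0$, we further require

$$V_j:=\sum_{a=1}^A\frac{w_{b,a}}{q_{b,a}}Q_{j,a}+WQ_{j,0}+\frac1\alpha Q_{j,*}+\sum_\tau w_\tau\nu_j^\tau+\eta_j-WQ_j\quad\text{to satisfy}\quad[V_j]=0. \tag{3.6}$$

Let $\mathcal K_\pi$ be the set of pairs $(Q,v)$ such that $v_j=\int s\,dV_j(s)$, $j=1,\dots,d$, for some solution of (3.3)–(3.6). These constraints are jointly convex in $Q$ and the auxiliary measures, so $\mathcal K_\pi$ is convex.

Suppose that (3.3) and (3.4) hold. For light $j\in b$, put

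$$p_j=1-[Q_{j,0}],\qquad s_j=\sum_{a=1}^Aw_{b,a}[Q_{j,a}]/q_{b,a}.$$

Then $\sum_{j\in b}s_j=W-w_{b,0}$, so (3.1) gives

$$\sum_{j\notin H}p_j^2\le\varepsilon^2,\qquad\sum_{j\notin H}s_j^2\le\varepsilon^2. \tag{3.7}$$

The mass $t_j=[V_j-\eta_j]$ equals $[Q_{j,*}]/\alpha$ for heavy $j$, and $[Q_{j,*}]/\alpha+s_j-Wp_j$ for light $j$. Hence $\|t\|_2\le3\varepsilon$. It follows that the *canonical choice* $\eta_j=-t_jQ_j$ satisfies (3.6), and satisfies the last constraint in (3.5) strictly.

In the next two subsections, $Q$ and $z$ are fixed and $P$ is the product measure. We put $X_j=z_j(\xi_j-\bar Q_j)$, $S=\sum_jX_j$ and $D=C_\alpha(S)=D_\alpha(z,Q)$. By (3.6),

$$z^Tv=\sum_j\int X_j\,dV_j. \tag{3.8}$$

### 3.3 Upper bound

**Lemma 3.1** *If $(Q,v)\in\mathcal K_\pi$, then $z^Tv\le(1+O(\varepsilon))D$.*

**Proof.** We build a measure bounded by $P/\alpha$, with mass close to one, under which the integral of $S$ is at least $z^Tv-O(\varepsilon)D$.

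Independently for each $j$, attach to $\xi_j$ a random label $\ell_j$ such that $P(\xi_j\in\cdot\,,\ \ell_j=a)=Q_{j,a}$. The mass left over in (3.3) receives the label $\dagger$. Let $E_\tau$ be the following event:

- in each block with $\tau_b=0$, all labels are $0$;
- in each other block, one label equals $\tau_b$ and the rest are $0$.

The events $E_\tau$ are pairwise disjoint. They are also disjoint from the event $F$ that some label is $*$.

For $w_\tau>0$, define a probability measure $P_\tau$ on $E_\tau$ as follows. Independently in each block with $\tau_b=a\ne0$, select an index $j$ with probability $[Q_{j,a}]/q_{b,a}$. Condition the selected coordinate on the label $a$, and all unselected coordinates on the label $0$. For a light block, (3.4) gives $\prod_{j\in b}(1-p_j)\ge q_{b,0}$. Therefore $P_\tau\le P/q_\tau$.

Under $P_\tau$, the coordinates in $I_\tau$ have laws $Q_{j,0}/(1-p_j)\ge Q_{j,0}$. They are independent of each other and of the remaining coordinates. By (3.5) and the monotonicity of $I_\chi$, the densities of $\nu_j^\tau$ with respect to these laws are $\beta_\tau$-admissible. Proposition 3.1(a) and (2.1) thus give a $P_\tau$-density $\varphi_\tau\le1/\beta_\tau$, depending only on these coordinates, with

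$$\mathbb E_{P_\tau}\varphi_\tau S\ge\mathbb E_{P_\tau}S+\sum_j\int X_j\,d\nu_j^\tau. \tag{3.9}$$

Put $R=\sum_\tau w_\tau\varphi_\tau P_\tau+\alpha^{-1}\mathbb 1_FP$. Its terms live on disjoint events, and $w_\tau/(\beta_\tau q_\tau)=1/\alpha$. Hence $R\le P/\alpha$. The mass of $R$ lies in $[1-7\varepsilon,1+\varepsilon]$, so Lemma 2.1(b) gives $\int S\,dR\le(1+7\varepsilon)D$.

It remains to compare this integral with (3.8). By construction,

$$\sum_\tau w_\tau\mathbb E_{P_\tau}S=\sum_b\sum_{j\in b}\sum_{a=1}^A\frac{w_{b,a}}{q_{b,a}}\int X_j\,dQ_{j,a}+\sum_{j\notin H}\frac{W-s_j}{1-p_j}\int X_j\,dQ_{j,0}.$$

By (3.7), the vector with entries $(W-s_j)/(1-p_j)-W$ has Euclidean norm at most $4\varepsilon$. Since $\mathbb E|S|\le2D$, Lemma 2.2 shows that replacing the last coefficients by $W$ changes the sum by $O(\varepsilon)D$. The same lemma gives $\sum_j|\int X_j\,d\eta_j|=O(\varepsilon)D$. Lemma 2.3 gives

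$$\alpha^{-1}\mathbb E[S;F]\ge\alpha^{-1}\sum_j\int X_j\,dQ_{j,*}-O(\varepsilon)D.$$

Together with (3.9) and $\int X_j\,dQ_j=0$, these estimates yield $z^Tv\le\int S\,dR+O(\varepsilon)D$. ∎

### 3.4 Lower bound

**Lemma 3.2** *If $D>0$, there are a pattern $\pi$ and a vector $v$ with $(Q,v)\in\mathcal K_\pi$ and $z^Tv\ge(1-O(\varepsilon))D$.*

**Proof.** Scale $z$ so that $D=1$. By Lemma 2.1, $S$ and all its subsums $S'$ satisfy

$$\mathbb E|S'|\le2,\qquad\mathbb E(S'-1)_+\le2\alpha. \tag{3.10}$$

Let $R\le P/\alpha$ be a probability measure with $\mathbb E_RS=1$ whose density is a nondecreasing function of $S$. We derive the pattern from $R$.

**1⁰. Few summands are large.** Put $n(x)=\sum_jP(|X_j|>x)$. Lemma 2.2 with $e_j=\operatorname{sign}(X_j)\mathbb 1\{|X_j|>x\}$ gives

$$\sum_j\mathbb E[|X_j|;|X_j|>x]\le12\max\{1,\sqrt{n(x)}\},\qquad\text{so}\qquad n(x)\le\max\{12/x,\,144/x^2\}. \tag{3.11}$$

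The $R$-law of $X_j$ has a nondecreasing density with respect to its $P$-law. Hence $\mathbb E_Rg(X_j)\ge\mathbb Eg(X_j)$ for every nondecreasing $g$. In particular, $R(X_j<-x)\le P(X_j<-x)$. The choice $g(x)=x-\min\{(x-\delta/2)_+,\delta/2\}$ gives

$$R(X_j>\delta)\le P(X_j>\delta/2)+(2/\delta)\,\mathbb E_RX_j.$$

With $p_j=P(|X_j|>\delta)$ and $r_j=R(|X_j|>\delta)$, we obtain

$$\sum_j(p_j+r_j)\le2n(\delta)+n(\delta/2)+2/\delta\le\Gamma.$$

Let $H=\{j:p_j+r_j>\Gamma/K\}$. Then $|H|\le K$, and $p_j\le\varepsilon$ for light $j$.

Split $[-B_3,B_1]$ into $A$ intervals of length $\varepsilon/(2K)$, with left endpoints $x_1,\dots,x_A$. Give $j$ the label $\ell_j=0$ if $j$ is light and $|X_j|\le\delta$. Otherwise give it the label $*$ if $X_j>B_1$, the label $\dagger$ if $X_j<-B_3$, and the number of the interval containing $X_j$ in the remaining case. Let $J$ be the random set of light indices with nonzero label.

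**2⁰. Very large summands.** Let $F_j=\{X_j>B_1\}$, with $F$, $p_*$, $\theta_j$ as in Lemma 2.3, and put $\theta=\sum_j\theta_j/\alpha\ge0$. By (3.11), $p_*\le1/2$. Lemma 2.3 gives $B_1p_*\le2(p_*+2\alpha)$, so $p_*\le\varepsilon\alpha$. Hence

$$R(F)\le\varepsilon,\qquad\mathbb E_R[S;F]\le\alpha^{-1}\sum_j\mathbb E\big[X_j+|S-X_j|;F_j\big]\le\theta+2\varepsilon. \tag{3.12}$$

Let $T$ be the first $l$ with $S_l>B_1$. On $F^c\cap\{T=l\}$ we have $S_l\le2B_1$. By Doob's inequality and (3.10),

$$\mathbb E_R[(S-B_2)_+;F^c]\le\alpha^{-1}\sum_lP(T=l)\,\mathbb E(S-S_l-1)_+\le4/B_1\le\varepsilon. \tag{3.13}$$

**3⁰. Choice of the hash function.** For light $j$, let $\mu_j$ and $Y_j$ be as in Lemma 2.4, with the $Y_j$ independent. Put $\mu=\sum_{j\notin H}\mu_j$ and $X_j'=(X_j-\mu_j)\mathbb 1\{j\notin J\}$. By Lemma 2.2 and (3.11),

$$\sum_{j\notin H}|c_j\mu_j|\le24\|c\|_2\ \text{ for every vector }c,\qquad|\mu|\le24\sqrt\Gamma. \tag{3.14}$$

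Let $\gamma_j$ be the conditional $R$-expectation of $X'_j$ given all labels. It vanishes when $j\in J$. It is always nonnegative, because $X_j'$ has conditional $P$-mean zero and the density of $R$ is nondecreasing in $X_j$. The law of $X_j'$ is a mixture of that of $Y_j$ and the unit mass at zero, so $X_j'\preceq4X_j$. Therefore

$$\mathbb E_R\sum_{j\notin H}\gamma_j\le C_\alpha\Big(\sum_{j\notin H}X_j'\Big)\le4.$$

Consider the following three nonnegative functions of $h$:

$$R\big(|J|\le k,\ h\text{ is not injective on }J\big),\qquad\mathbb E_R\Big[\sum_{j\notin H:\,h(j)\in h(J)}\gamma_j;\ |J|\le k\Big],\qquad\sum_{b\text{ light}}\Big(\sum_{j\in b}(p_j+r_j)\Big)^2. \tag{3.15}$$

Their averages over $h$ are at most $k^2/K$, $4k/K$ and $2\Gamma^2/K$, respectively. These add up to at most $7k^2/K\le(\varepsilon/k)^2$. Fix $h$ for which all three quantities are at most $(\varepsilon/k)^2$.

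**4⁰. Decomposition by types.** Define $E_\tau$ from the labels as in the proof of Lemma 3.1, and put $u_\tau=R(E_\tau)$. Let $\mathcal T$ consist of the types that have at most $k$ light blocks with nonzero label and satisfy $u_\tau\ge\varepsilon/(B_2\Theta)$. Put $G=\bigcup_{\tau\in\mathcal T}E_\tau$.

On $F^c\setminus G$, one of four events occurs:

- some label is $\dagger$;
- $|J|>k$;
- $|J|\le k$ and $h$ is not injective on $J$;
- the outcome lies in some $E_\tau$ with $u_\tau<\varepsilon/(B_2\Theta)$.

Each has $R$-probability at most $\varepsilon/B_2$. This follows, respectively, from $n(B_3)\le12/B_3$, from $\mathbb E_R|J|\le\Gamma$, from the choice of $h$, and from the number of types. With (3.12) and (3.13), we get

$$R(G)\ge1-2\varepsilon,\qquad\mathbb E_R[S;G]\ge1-\theta-7\varepsilon. \tag{3.16}$$

For $\tau\in\mathcal T$, put

$$x(\tau)=\sum_{b:\,\tau_b\ne0}x_{\tau_b},\qquad\beta_\tau'=\frac{\alpha u_\tau}{P(E_\tau)}\le1,\qquad y_\tau=C_{\beta'_\tau}\Big(\sum_{j\in I_\tau}Y_j\Big)\ge0.$$

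Since $\sum_{j\in I_\tau}Y_j\preceq4S$, taking $t=4$ in (2.1) and using (3.10) gives $u_\tau y_\tau\le4u_\tau+8P(E_\tau)$. Hence

$$\sum_{\tau\in\mathcal T}u_\tau y_\tau\le12. \tag{3.17}$$

On $E_\tau$ we have

$$S\le x(\tau)+\varepsilon+\mu-\sum_{j\in J}\mu_j+\sum_{j\notin H:\,h(j)\in h(J)}X_j'+\sum_{j\in I_\tau}X_j'.$$

Integrate this over $G$ with respect to $R$. The first sum contributes at most $\sum_{j\notin H}r_j|\mu_j|=O(\varepsilon)$, by (3.14) and (3.15). The second contributes at most $\varepsilon$ by (3.15), because $G$ is determined by the labels and $\gamma_j\ge0$. For the third, note that $R(\cdot|E_\tau)\le P(\cdot|E_\tau)/\beta'_\tau$, so its integral over $E_\tau$ is at most $u_\tau y_\tau$. By (3.16),

$$\theta+\sum_{\tau\in\mathcal T}u_\tau\big(x(\tau)+\mu+y_\tau\big)\ge1-O(\varepsilon). \tag{3.18}$$

**5⁰. The pattern.** For light $b$, put $p(b)=\sum_{j\in b}p_j$ and $\hat q_{b,0}=1-p(b)$. For every block and $1\le a\le A$, put $\hat q_{b,a}=\sum_{j\in b}P(\ell_j=a)$. These numbers lie in $[0,1]$. Let $q_{b,a}$ be the largest allowed mass not exceeding $\hat q_{b,a}$. For $\tau\in\mathcal T$, let $w_\tau$ be $(1-4\varepsilon)u_\tau$ rounded down to a multiple of $\zeta$. Put $w_\tau=0$ for the other types.

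The first condition in (3.1) follows from (3.16). The next two follow from (3.15), since $1-q_{b,0}\le p(b)+\zeta$ and $W-w_{b,0}\le\sum_{j\in b}r_j$.

For the last condition, let $\tau\in\mathcal T$. If $\tau_b\ne0$, then $\hat q_{b,\tau_b}\ge P(E_\tau)\ge\alpha u_\tau\ge2\alpha\zeta$. Thus rounding multiplies each of the at most $3K$ factors of $q_\tau$ by at least $1-\zeta$. We also have

$$P(E_\tau)\le\prod_{\tau_b\ne0}\hat q_{b,\tau_b}\prod_{\tau_b=0}e^{-p(b)},\qquad\hat q_{b,0}\ge e^{-p(b)-p(b)^2}.$$

Consequently, by (3.15),

$$\frac{q_\tau}{P(E_\tau)}\ge(1-\zeta)^{3K}\exp\Big\{-\sum_bp(b)^2-k\max_bp(b)\Big\}\ge1-3\varepsilon.$$

Hence $\alpha w_\tau/q_\tau\le(1-\varepsilon)\beta'_\tau$. This proves (3.1) and shows that $\beta_\tau\le\beta'_\tau$.

**6⁰. The vector $v$.** Let $Q_{j,a}$ be the restriction of $Q_j$ to $\{\ell_j=a\}$, multiplied by $q_{b,a}/\hat q_{b,a}$ when $1\le a\le A$. Then (3.3) and (3.4) hold.

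Apply Proposition 3.1(b), with $\beta=\beta_\tau$ and $\delta_0=2\delta$, to the variables $Y_j$, $j\in I_\tau$. Denote the resulting functions by $e_j^\tau$, and put

$$\nu_j^\tau=(1-\varepsilon)\,e_j^\tau\,Q_{j,0}/(1-p_j).$$

Since $p_j\le\varepsilon$, these measures satisfy (3.5). Take the canonical $\eta_j$, for which $\int X_j\,d\eta_j=0$. We obtain $(Q,v)\in\mathcal K_\pi$, and (3.8) gives

$$z^Tv\ge\theta+\sum_\tau w_\tau x(\tau)+W\sum_{j\notin H}(1-p_j)\mu_j+(1-\varepsilon)\sum_\tau w_\tau\big((1-2\varepsilon)y_\tau-2\varepsilon\big).$$

By (3.14), (3.15) and (3.17), the right side is at least

$$\theta+\sum_\tau w_\tau\big(x(\tau)+\mu+y_\tau\big)-O(\varepsilon).$$

We have $|x(\tau)|\le2KB_3$, $|\mu|\le24\sqrt\Gamma$ and $y_\tau\le12B_2\Theta/\varepsilon$. All three bounds are below $\Theta^2$. Replacing $w_\tau$ by $(1-4\varepsilon)u_\tau$ therefore changes the sum by at most $3\Theta^3\zeta\le\varepsilon$. Since $\theta\ge0$, (3.18) gives $z^Tv\ge1-O(\varepsilon)$. ∎

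The two lemmas combine as follows. Put $L_\alpha=\log\frac1{\alpha(1-\alpha)}$.

**Theorem 3.1** *There are an absolute constant $c$ and a computable function $C(\varepsilon)$ with the following property. For all $\varepsilon,\alpha\in(0,1)$ and all compact $\Xi_1,\dots,\Xi_d$, there is an explicit family $\Pi(\alpha,\varepsilon)$ of at most $C(\varepsilon)(dL_\alpha)^{(2/\varepsilon)^c}$ convex sets $\mathcal K$ of pairs $(Q,v)$ such that, for all $Q$ and $z$,*

$$D_\alpha(z,Q)\le\sup\big\{z^Tv:\ (Q,v)\in\mathcal K,\ \mathcal K\in\Pi(\alpha,\varepsilon)\big\}\le(1+\varepsilon)D_\alpha(z,Q).$$

**Proof.** Let $\alpha\le1/2$. Take the sets $\mathcal K_\pi$ for an accuracy $\varepsilon'$, together with the set of all pairs $(Q,0)$, which covers the case $D=0$. By Lemmas 3.1 and 3.2, the supremum lies between $(1-c_0\varepsilon')D$ and $(1+c_0\varepsilon')D$, where $c_0$ is absolute. Let $1/\varepsilon'$ be a sufficiently large fixed multiple of $\lceil1/\varepsilon\rceil$, and divide all vectors $v$ by $1-c_0\varepsilon'$. The count follows from (3.2).

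The case $\alpha>1/2$ reduces to this one through the identity $\alpha D_\alpha(z,Q)=(1-\alpha)D_{1-\alpha}(-z,Q)$. To verify the identity, replace $\varphi$ by $(1-\alpha\varphi)/(1-\alpha)$ in (2.1). ∎

## 4 Application to ambiguous chance constraints

### 4.1 The approximation

For $\mathcal K\in\Pi(\alpha,\varepsilon)$, put

$$\sigma_{\mathcal K}(z)=\sup\big\{z^T(\bar Q+v):\ Q\in\mathcal M,\ (Q,v)\in\mathcal K\big\}. \tag{4.1}$$

This is a maximization of a linear form over a convex set. We discard from the family those $\mathcal K$ for which this set is empty. Each remaining $\sigma_{\mathcal K}$ is finite and convex and vanishes at the origin. Theorem 3.1 gives

$$\Phi_\alpha^1\le\max_{\mathcal K\in\Pi(\alpha,\varepsilon)}\sigma_{\mathcal K}\le\Phi_\alpha^{1+\varepsilon}. \tag{4.2}$$

Our approximation of (1.1) is the following program in $x\in\mathcal X$ and $y^1,\dots,y^m\in\mathbb R^d$:

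$$\min f(x)\quad\text{s.t.}\quad f_{i0}(x)+\mathrm{Ber}_{\alpha_i}(z^i[x]-y^i)+\sigma_{\mathcal K}(y^i)\le0,\quad\mathcal K\in\Pi(\alpha_i,\varepsilon),\ i=1,\dots,m. \tag{4.3}$$

**Theorem 4.1** *Assume B1 and B2. Let $\alpha_i>0$ satisfy $\sum_i\alpha_i\le\alpha<1$, and let $\varepsilon\in(0,1)$. Then:*

*(i) Program (4.3) is convex. The $x$-component of every feasible solution satisfies (2.4) with $\rho=1$, and hence is feasible for (1.1).*

*(ii) Every $x\in\mathcal X$ that satisfies the Bernstein constraints (2.3), or the CVaR constraints (2.4) with $\rho=1+\varepsilon$, extends to a feasible solution of (4.3).*

*(iii) The program has at most $C(\varepsilon)\sum_i(dL_{\alpha_i})^{(2/\varepsilon)^c}$ constraints.*

*(iv) Suppose also that the $\Xi_j$ are finite, that $\mathcal M$ is a polytope given by linear inequalities, and that these data and the $\alpha_i$ are rational. For fixed $\varepsilon$, the constraints can be listed, and the functions $\sigma_{\mathcal K}$ and $\mathrm{Ber}_{\alpha_i}$ evaluated with approximate subgradients, in time polynomial in the input length and the number of accuracy digits. The degree of the polynomial is $(2/\varepsilon)^{O(1)}$.*

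In case (iv), program (4.3) is therefore efficiently solvable in the sense of [16] whenever $f$ and the $f_{ij}$ are efficiently computable and $\mathcal X$ is computationally tractable.

**Proof.** (i) The function $\mathrm{Ber}_{\alpha_i}$ is convex, being a partial infimum of a perspective function. It is nondecreasing in $z_j$ whenever $\xi_j\ge0$ under all $Q\in\mathcal M$. By B2, $\mathrm{Ber}_{\alpha_i}(z^i[x]-y^i)$ is convex in $(x,y^i)$, and so (4.3) is convex. Since $\Phi^1_{\alpha_i}$ is sublinear, (2.2) and (4.2) give

$$\Phi^1_{\alpha_i}(z)\le\Phi^1_{\alpha_i}(z-y)+\Phi^1_{\alpha_i}(y)\le\mathrm{Ber}_{\alpha_i}(z-y)+\max_{\mathcal K}\sigma_{\mathcal K}(y).$$

Thus (4.3) implies (2.4) with $\rho=1$. Under each $Q\in\mathcal M$, row $i$ is then violated with probability at most $\alpha_i$, and the union bound gives feasibility for (1.1).

(ii) In the first case take $y^i=0$. In the second take $y^i=z^i[x]$, and use (4.2) and $\mathrm{Ber}_{\alpha_i}(0)=0$.

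(iii) This is the count in Theorem 3.1.

(iv) All measures are now finite vectors. Every solution of (3.3)–(3.4) extends to a solution of (3.5)–(3.6) by taking $\nu_j^\tau=0$ and the canonical $\eta_j$. Deciding whether a pattern is discarded is therefore a linear feasibility problem.

For a retained pattern, (4.1) has a bounded feasible set and at most $C'(\varepsilon)\sum_j|\Xi_j|$ variables. Its constraints are explicit linear, conic quadratic and relative entropy inequalities. Eliminate the coordinates that vanish identically on the polytope defined by $Q\in\mathcal M$ and (3.3)–(3.4), together with the corresponding coordinates of $\nu$ and $\eta$. A relative interior point of this polytope, extended as above, satisfies the inequalities in (3.5) strictly. The ellipsoid method [7] therefore solves (4.1) in polynomial time. A nearly optimal $\bar Q+v$ is an approximate subgradient.

Finally, $\mathrm{Ber}_{\alpha_i}$ is evaluated as in [16], by concave maximization over $\mathcal M$ and univariate convex minimization. ∎

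**Remark 4.1** Infinite supports can be reduced to finite ones at an additive cost. Round each $\xi_j$ randomly and without bias to the adjacent points of a grid of mesh $\Delta$. This acts linearly on $Q_j$, preserves means, and increases $D_\alpha(z,Q)$ by an amount in $[0,\Delta\|z\|_1]$. Build the functions $\sigma_{\mathcal K}$ from the image of $\mathcal M$. Then (i), (iii) and the Bernstein part of (ii) are unchanged. The CVaR part of (ii) holds for points satisfying (2.4) with slack $(1+\varepsilon)\Delta\|z^i[x]\|_1$.

### 4.2 How far is it from the chance constraint?

When the variances are comparable to the squared ranges, the guarantee carries over to the chance constraint itself.

**Corollary 4.1** *Assume B1 and B2, with $m=1$ and $\alpha_1=\alpha$. Suppose that, for some $M\ge1$, we have $|\xi_j-\bar Q_j|\le M\sqrt{\operatorname{Var}\xi_j}$ almost surely for all $j$ and all $Q\in\mathcal M$, and that $\alpha<1/(64M^2)$. Put $\rho=(1+\varepsilon)(1+32M^2)$. If $x\in\mathcal X$ satisfies the constraint of (1.1) with $\xi$ replaced by $\bar Q+\rho(\xi-\bar Q)$, then $x$ extends to a feasible solution of (4.3).*

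**Proof.** Fix $Q$ and $z$. Let $S=z^T(\xi-\bar Q)$, and let $t$ be the least number with $P(S>t)\le\alpha$. By Theorem 4.1(ii), it suffices to prove $C_\alpha(S)\le(1+32M^2)t$. The case $S=0$ is trivial, so assume $\mathbb ES^2=1$.

The summands are bounded by $M$, so $\mathbb ES^4\le3+M^2\le4M^2$. Hölder's inequality gives $\mathbb ES_+\ge1/(4M)$. The Cauchy–Schwarz inequality then gives $P(S>1/(8M))\ge1/(64M^2)$. Hence $t\ge1/(8M)$.

Let $T$ be the first $l$ with $S_l>t+2$. Since $P(S-S_l\ge-2)\ge3/4$, we have $P(T\le d)\le4\alpha/3$. The overshoot at time $T$ is at most $M$, and $\mathbb E(S-S_l)_+\le1/2$. Therefore

$$\mathbb E(S-t)_+\le2\alpha+\tfrac43\alpha\big(M+\tfrac12\big)\le4M\alpha.$$

It follows that $C_\alpha(S)\le t+4M\le(1+32M^2)t$. ∎

For a known distribution, the corresponding bound for the Bernstein approximation in [16, Proposition 3.1] is $1+96M^2\sqrt{2\log(2M)\log(1.02/\alpha)}$. The factor in Corollary 4.1 does not depend on $\alpha$.

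## 5 A lower bound on complexity

When all means are zero, (4.2) and Theorem 4.1(iv) compute $\Phi^1_\alpha(z)$ within a factor $1+\varepsilon$. So does any efficiently solvable approximation with properties (i) and (ii): apply it to the minimization of $x$ under the random constraint $z^T\xi\le x$. The next result shows that the degree of the polynomial in such a method has to grow with $1/\varepsilon$.

**Theorem 5.1** *Let the input be a polytope $\mathcal M$, given by linear inequalities, of tuples of symmetric distributions on $\{-1,0,1\}$. Consider the task of computing a number in $[\Phi,(1+\varepsilon)\Phi]$, where $\Phi=\Phi^1_{1/2}(1,\dots,1)$. Let $\ell$ be the input length. Unless P = NP, the task cannot be solved in time polynomial in $\ell$ and $1/\varepsilon$. Under the Exponential Time Hypothesis, it cannot be solved in time $C(\varepsilon)\ell^{o(1/\varepsilon)}$ for any computable $C$.*

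**Proof.** In Multicolored Clique, the $d$ vertices of a graph are divided into $k$ classes, and one asks for a clique with one vertex in each class. The problem is NP-complete. Under the Exponential Time Hypothesis, it has no algorithm with running time $C(k)d^{o(k)}$ for computable $C$ [6, Chapter 14]. We may assume that $k$ is odd, by adding a class consisting of one universal vertex.

Let $\xi_j$ take each of the values $\pm1$ with probability $x_j/2$, and the value $0$ otherwise. Define $\mathcal M$ by three requirements: $x\ge0$; the $x_j$ sum to one in each class; and $x_i+x_j\le1$ for nonadjacent vertices $i,j$ in different classes.

Let $N$ be the number of nonzero $\xi_j$, so that $\mathbb EN=k$. Let $a(n)$ be the mean absolute value of a sum of $n$ independent signs. By symmetry,

$$C_{1/2}\Big(\sum_j\xi_j\Big)=\mathbb E\Big|\sum_j\xi_j\Big|=\mathbb Ea(N).$$

Put $a(-1)=0$. For even $n$ we have $a(n)=a(n-1)$. For odd $n\ge1$ we have $a(n)-a(n-2)=a(n)/n$, and this increment decreases with $n$. Thus $a$ is concave along the odd integers, and

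$$a(n)\le a(k)+\frac{a(k)}{2k}\big(n-k-\mathbb 1\{n\text{ even}\}\big),\qquad n\ge0. \tag{5.1}$$

If there is a clique, its indicator vector gives $\Phi\ge a(k)$. If there is none, every feasible $x$ has a class in which all $x_j\le1/2$. Then $|\prod_j(1-2x_j)|\le e^{-2}$, and

$$P(N\text{ even})=\tfrac12\Big(1+\prod_j(1-2x_j)\Big)\ge\tfrac25.$$

By (5.1), $\Phi\le(1-1/(5k))\,a(k)$. Accuracy $\varepsilon=1/(5k)$ distinguishes the two cases. ∎

## Appendix

**Proof of Proposition 3.1.** Write $C=C_\beta(S)\ge0$.

**1⁰. Part (a) for $\kappa\ge16\varepsilon^{-3}$.** Put $\gamma=\varepsilon^3/8$. Admissibility means that $e_j=(1-\varepsilon)(r_j-1)$, where the $r_j$ are probability densities with $r_j\le e^{\gamma\kappa}$ and $\sum_j\mathbb Er_j\log r_j\le(1-\varepsilon)\kappa$. Replacing some of them by $1$, we may assume that $\mathbb EX_jr_j\ge0$ for all $j$.

Let $T$ be the first $l$ with $\sum_{j\le l}\log r_j>(1-\gamma)\kappa$. Then $\varphi=\prod_{j\le\min\{T,d\}}r_j$ is a probability density bounded by $e^\kappa=1/\beta$. With $\tilde P=(\prod_jr_j)P$, independence gives

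$$C\ge\mathbb E\varphi S=\sum_j\tilde P(T\ge j)\,\mathbb EX_jr_j.$$

It remains to show that $\tilde P(T\le d)\le\varepsilon$.

For $x\le\gamma\kappa$, we have $x^2\le(2+\gamma\kappa)(x-1+e^{-x})$. For $x\le0$ this follows from Taylor's formula, and for $x>0$ from $e^{-x}\ge(2-x)/(2+x)$. Hence

$$\mathbb E_{\tilde P}\log^2r_j\le(2+\gamma\kappa)\,\mathbb E_{\tilde P}\log r_j.$$

Under $\tilde P$, the variables $\log r_j$ are independent, and their means are nonnegative with sum at most $(1-\varepsilon)\kappa$. By Kolmogorov's inequality,

$$\tilde P(T\le d)\le\frac{(2+\gamma\kappa)\kappa}{(\varepsilon-\gamma)^2\kappa^2}\le\frac4{\varepsilon^2}\Big(\frac2\kappa+\gamma\Big)\le\varepsilon.$$

**2⁰. Part (b) for $\kappa\ge16\varepsilon^{-3}$.** Let $\Lambda(\theta)=\log\mathbb Ee^{\theta S}\ge0$, and let $r_j=e^{\theta X_j}/\mathbb Ee^{\theta X_j}\le e^{\theta\delta_0}$. Then

$$\sum_j\mathbb EX_jr_j=\Lambda'(\theta),\qquad I(\theta):=\sum_j\mathbb Er_j\log r_j=\theta\Lambda'(\theta)-\Lambda(\theta).$$

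Take the largest $\theta\in(0,\gamma\kappa/\delta_0]$ with $I(\theta)\le(1-\varepsilon)\kappa$. The corresponding $e_j$ are admissible, and $\sum_j\mathbb EX_je_j=(1-\varepsilon)\Lambda'(\theta)$. By (2.2),

$$C\le\Lambda'(\theta)+(\kappa-I(\theta))/\theta.$$

If $\theta=\gamma\kappa/\delta_0$, the last term is at most $\delta_0/\gamma$. Otherwise $(1-\varepsilon)\kappa=I(\theta)\le\theta\Lambda'(\theta)$, and so $C\le\Lambda'(\theta)/(1-\varepsilon)$. Both cases give (b).

**3⁰. A normal approximation for $\kappa<16\varepsilon^{-3}$.** From now on, $\gamma=\varepsilon^{24}$ and $\lambda=\varepsilon^{-6}$. In Lemma 2.1 we have $\vartheta\ge\varepsilon$. That lemma and (2.2) give

$$\varepsilon/3\le c_\beta\le\sqrt{2\kappa}=O(\varepsilon^{-3/2}).$$

(For $\beta<1$, formulas (2.1), (2.2) and Lemma 2.1 hold for all integrable variables.)

Let $\psi(y)=\log(1+e^y)$, and let $L$ be a standard logistic variable independent of $N$. Then $\mathbb E(L+y)_+=\psi(y)$ and $P(L+y>0)=\psi'(y)$. Put $Z=N+L/\lambda$, define $u$ by $P(Z>u)=\beta$, and let $\tilde c=\mathbb E[N\mid Z>u]$.

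Taking $t=\kappa$ in (2.1) gives $C_\beta(L/\lambda)\le(\kappa+1)/\lambda\le17\varepsilon^3$. By Jensen's inequality, subadditivity and Lemma 2.1(a),

$$c_\beta-17\varepsilon^3\le\tilde c\le c_\beta\le C_\beta(Z)\le c_\beta+17\varepsilon^3,\qquad|u|=O(\varepsilon^{-5/2}). \tag{A.1}$$

Put $F_i(y)=\psi^{(i)}(\lambda(y-u))$ for $i=0,1,2$. The definitions and Gaussian integration by parts give

$$\mathbb EF_0(N)=\lambda\beta\,(C_\beta(Z)-u),\qquad\mathbb EF_1(N)=\beta,\qquad\lambda\,\mathbb EF_2(N)=\beta\tilde c. \tag{A.2}$$

Differentiating $\psi''=\psi'(1-\psi')$, one checks that $0<\psi''\le\psi'\le\psi$, $|\psi'''|\le\psi''$ and $|\psi^{(4)}|,|\psi^{(5)}|\le2\psi''$. Thus $|F_i'|\le\lambda F_i$ and $|F_i'''|\le2\lambda^3F_i$. In particular,

$$e^{-\lambda|x|}\le F_i(y+x)/F_i(y)\le e^{\lambda|x|}. \tag{A.3}$$

Let $g_j(\omega_j)$ have mean zero and variance $\sigma_j^2$, with $|g_j|\le\gamma$ and $\sum_j\sigma_j^2\le1$. Let $G$ be the sum of the $g_j$ and an independent centered normal variable of variance $1-\sum_j\sigma_j^2$. We claim that

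$$\mathbb EF_i(G)=(1+O(\varepsilon^6))\,\mathbb EF_i(N),\qquad i=0,1,2. \tag{A.4}$$

We use Lindeberg's replacement method. Taylor's formula, (A.3) and $\lambda\sigma_j\le\lambda\gamma\le1$ give

$$|\mathbb EF_i(y+g_j)-\mathbb EF_i(y+\sigma_jN)|\le O(\lambda^3\gamma\sigma_j^2)F_i(y).$$

By (A.3) and Jensen's inequality, both expectations are at least $F_i(y)/e$. Replacing $g_j$ by a normal variable of the same variance therefore multiplies $\mathbb EF_i(G)$ by $1+O(\lambda^3\gamma\sigma_j^2)$. Since $\lambda^3\gamma=\varepsilon^6$, successive replacement proves (A.4).

**4⁰. Part (a) for $\kappa<16\varepsilon^{-3}$.** Admissible functions have the form $e_j=(1-\varepsilon)c_\beta g_j$, with $g_j$ as in 3⁰. Put $\varphi=F_1(G)/\beta\in[0,1/\beta]$. By (A.2), (A.4) and Lemma 2.1(b),

$$\mathbb E\varphi S\le(1+O(\varepsilon^5))C.$$

We have $\mathbb E\varphi X_j=\mathbb EX_j\varphi_j(g_j)$, where $\varphi_j(y)=\mathbb EF_1(G-g_j+y)/\beta$. By (A.2)–(A.4), $\varphi_j'(y)=(1+O(\varepsilon^6))\tilde c$ for $|y|\le\gamma$. Hence

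$$|\varphi_j(g_j)-\varphi_j(0)-\tilde cg_j|\le O(\varepsilon^6\tilde c)\,|g_j|.$$

Apply Lemma 2.2 to these remainders, and use $\mathbb E|S|\le2C/\varepsilon$. This gives

$$\tilde c\sum_j\mathbb EX_jg_j\le(1+O(\varepsilon^2))C.$$

By (A.1), $\tilde c=(1+O(\varepsilon^2))c_\beta$. Part (a) follows for all sufficiently small $\varepsilon$.

**5⁰. Part (b) for $\kappa<16\varepsilon^{-3}$.** Let $\sigma^2=\mathbb ES^2$. Suppose first that $\sigma<\delta_0/\gamma$. For $\theta=\gamma/\delta_0$ we have $\log\mathbb Ee^{\theta S}\le\theta^2\sigma^2\le1$. By (2.2), $C\le(1+\kappa)\delta_0/\gamma\le\varepsilon^{-28}\delta_0$, so $e_j=0$ suffices.

Otherwise take $g_j=X_j/\sigma$. The corresponding $e_j$ are admissible, and $\sum_j\mathbb EX_je_j=(1-\varepsilon)c_\beta\sigma$. Since $(y-u)_+\le F_0(y)/\lambda$, relations (2.1), (A.1), (A.2) and (A.4) give

$$\frac C\sigma\le u+\frac{\mathbb EF_0(S/\sigma)}{\lambda\beta}=c_\beta+O(\varepsilon^3)\le(1+\varepsilon)c_\beta.$$

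Therefore $\sum_j\mathbb EX_je_j\ge(1-2\varepsilon)C$. ∎
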